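# Full-Batch Noise and Weight Decay in ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU networks trained with weight decay by full-batch gradient descent (GD) at a constant learning rate. Mini-batch SGD is known to have no convergence point other than the zero function. We show that this conclusion can hold without mini-batches. For two-layer networks of any width on a high-dimensional Gaussian mixture, we find a sharp signal threshold. Below it, the gradient at every point of parameter space is at least a fixed multiple of the norm of the weights, and we determine the best multiple up to subpolynomial factors. Above it, GD converges from an open set of initializations. On hierarchically correlated inputs, zero is the only convergence point at depth two, and at any depth convergence forces the first layer to be linear on the training set.

## 1 Introduction

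Much of what is known about weight decay is derived from the equation $\nabla L=0$. Galanti and Poggio [2022] found that mini-batch Stochastic Gradient Descent (SGD) cannot come to rest at a useful solution of this equation. Unless the inputs are collinear, a normalization-free ReLU network can converge only to the zero function. Their argument subtracts the gradients of two batches, so it covers every batch size $B$ except $B=m$, the size of the dataset. They present the phenomenon as specific to SGD. In this paper we ask: *does the noise stop at $B=m$?*

Our answer starts from an elementary observation. At a resting point, each first-layer neuron is a linear combination of the samples that activate it. The remaining samples contribute nothing to its weights, yet it must be inactive on all of them. They act as a held-out set on which the neuron may not make a single mistake. For natural families of datasets, no nonzero two-layer network passes this test.

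### 1.1 Related Work

Work following Galanti and Poggio [2022] has related the persistence of SGD noise to low rank [Galanti et al., 2022, Wang and Jacot, 2023]. Full-batch training is known to oscillate at large learning rates [Cohen et al., 2021] and in scale-invariant networks with weight decay [Li et al., 2020]. The obstruction studied here requires no normalization and is present at every positive learning rate. It is compatible with the theory for vanishing learning rates [Davis et al., 2020], whose limit points only make a convex combination of nearby gradients vanish.

The closest work on the landscape is that of Laurent and von Brecht [2018]. They proved that the local minima of the unregularized hinge loss are non-differentiable unless the loss is locally constant. Their proof uses harmonicity on each activation region, a property that weight decay destroys. Kumar [2024] examines effects of non-differentiability on training, and Boursier et al. [2025] study which activation regions of the regularized two-layer loss contain good minima. To our knowledge, no earlier result excludes all nonzero differentiable critical points of this loss in a regime where the data can be fitted, bounds its gradient from below globally, or locates the threshold at which such points appear.

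We borrow several ideas. The network with one neuron per class appears in Phuong and Lampert [2021]. Near-orthogonality is used to control the coefficients of the samples by Frei et al. [2023] and Kou et al. [2023]. These papers concern training without weight decay. Our use of Gordon's inequality follows the optimistic-rate bounds of Zhou et al. [2021].

### 1.2 Contributions

Our lower bounds hold for all widths and make no assumption on the initialization or the trajectory.

- In Props. 1–2, we treat hierarchical inputs. At depth two, zero is the only convergence point of GD. At any depth, convergence forces a linear first layer. A three-layer example shows that the stronger conclusion does not extend to all depths.
- In Thm. 1, we treat a Gaussian mixture with means $\pm\mu$ in dimension $d\ge m^4$. Nonzero convergence points appear at the sharp threshold $m\|\mu\|^4=4d\log m$.
- The same theorem determines the size of the unavoidable noise throughout the range below the threshold.

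## 2 Problem Setup

The training set $\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$ is balanced: the classes $P_\pm=\{i:y_i=\pm1\}$ both have size $n=m/2$. We minimize

$$L(W)=\frac1m\sum_{i=1}^m\ell(y_if_W(x_i))+\lambda\|W\|^2,\qquad\lambda>0,$$

where $\ell$ is convex and continuously differentiable. We write $\psi=-\ell'$. The main examples are the square loss $(1-z)^2$ and the logistic loss $\log(1+e^{-z})$.

### 2.1 Architectures and Training

**Networks.** The function $f_W$ is a fully-connected network without biases, with activation $\sigma(z)=z_+=\max(z,0)$. At depth two, $f_W(x)=\sum_{j=1}^Ha_j\sigma(w_j\cdot x)$.

**Gates.** Backpropagation assigns a gate to each neuron and sample. The gate is $1$ (open) if the preactivation is positive and $0$ (closed) if it is negative. When the preactivation is zero we allow either value. The symbol $\nabla L(W)$ denotes the output of backpropagation for any such choice.

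**Optimization.** GD iterates $W_{t+1}=W_t-\eta\nabla L(W_t)$ with $\eta>0$. We call $W$ a *convergence point* if $\nabla L(W)=0$ for some choice of gates. Every limit of GD is a convergence point, as one sees by passing to a subsequence with constant gates. The same holds with heavy-ball momentum.

## 3 Theoretical Results

Sec. 3.1 gives a deterministic obstruction to convergence. Sec. 3.2 measures the obstruction on random data and identifies where it disappears. The proofs are in Appendices A and B.

### 3.1 Degeneracy Without Mini-Batches

Consider a two-layer network, and let $I_j$ be the set of samples on which the gate of neuron $j$ is open. Then

$$\nabla_{w_j}L=2\lambda(w_j-a_jg_j),\qquad\nabla_{a_j}L=2\lambda(a_j-g_j\cdot w_j),\tag{1}$$

where

$$g_j=\sum_{i\in I_j}\rho_ix_i,\qquad\rho_i=\frac{y_i\psi(y_if_W(x_i))}{2\lambda m}.$$

At a convergence point, $w_j$ is therefore built from the samples in $I_j$ and has a nonpositive inner product with all the others.

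We call the inputs *hierarchical* if their Gram matrix is invertible and its inverse $Q$ has negative off-diagonal entries and positive row sums. This is an open condition. By a theorem of Martínez et al. [1994], it holds whenever

$$\|x_i\|^2>x_i\cdot x_k>0\quad(i\ne k),\qquad x_i\cdot x_k\ge\min(x_i\cdot x_l,\ x_l\cdot x_k)\quad\text{for all }i,k,l.$$

Examples include positively equicorrelated inputs and inputs arranged in a tree of nested clusters.

**Proposition 1 (any depth).** *Let the inputs be hierarchical and let $W$ be a convergence point. Then every first-layer neuron either has zero incoming weights or has an open gate on all $m$ samples.*

Thus GD can converge only by ceasing to use the nonlinearity of the first layer on the training set. In a two-layer network, no other nonlinearity is available.

**Proposition 2 (depths two and three).** *On hierarchical inputs with balanced labels, the only convergence point of a two-layer network is $W=0$. In contrast, there are a balanced hierarchical dataset and a value $\lambda>0$ for which a three-layer network with the square loss has a convergence point that classifies every sample correctly.*

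### 3.2 The Noise Floor

For two-layer networks of width $H$, define the *noise floor*

$$\delta^*=\inf_{W\ne0}\frac{\|\nabla L(W)\|}{2\lambda\|W\|},$$

where the infimum also ranges over the choices of gates. Every step of GD satisfies

$$\|W_{t+1}-W_t\|\ge2\eta\lambda\,\delta^*\,\|W_t\|.\tag{2}$$

**Theorem 1.** *Let $x_i\sim\mathcal N(y_i\mu,I_d)$ be independent, and let $\ell$ be the square loss or the logistic loss. Suppose that $m\to\infty$, $d\ge m^4$ and*

$$\frac{m\|\mu\|^4}{4d\log m}\longrightarrow\gamma\in[0,\infty).$$

*With probability tending to one, the following hold simultaneously for all widths $H\ge2$ and all $\lambda\in(0,1]$.*

*(a) If $\gamma<1$, then*

$$\delta^*=\sqrt{\frac{m^{1-\gamma+o(1)}}{d}}.$$

*In particular, $W=0$ is the only convergence point. If $m\|\mu\|^4/d$ stays bounded, then $\delta^*=\Theta(\sqrt{m/d})$.*

*(b) If $\gamma>1$, then $\delta^*=0$. For every sufficiently small $\eta$, there is a nonempty open set of initializations from which GD converges at a linear rate to a network that classifies every sample correctly.*

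Below the threshold, every nonzero local minimum therefore has a training sample exactly on the boundary of a nonzero neuron.

A simple count suggests why the theorem holds. Consider a neuron formed by summing some of the positive samples. Let $q$ be the probability that it errs on a sample outside the sum. It must be inactive on all the negative samples, which has probability $(1-q)^n$. It may leave out a positive sample only if it errs on that sample, so the freedom to choose the subset is worth at most a factor $(1+q)^n$. The product is $(1-q^2)^n$, so this freedom does not pay for the constraint. This points to the sum of a whole class as the only candidate, and that sum makes about $n^{1-\gamma}$ mistakes. The main difficulty in the proof is that the neurons share their residuals, so a wide network can weight the samples in a data-dependent way.

**Noise and batch size.** The full gradient is the mean of the mini-batch gradients. By Jensen's inequality, Eq. 2 holds in conditional expectation for SGD with every batch size.

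**Noise and rank.** The networks that attain the floor in (a) have two nonzero neurons, and so do the limits in (b). Low rank does not distinguish the two regimes.

**Noise and generalization.** The linear classifier $\sum_iy_ix_i$ has test error $m^{-2\gamma+o(1)}$. Convergence to a nonzero network thus remains impossible on problems that can be learned with error far below $1/m$.

## 4 Conclusions

We examined the one batch size that the argument of Galanti and Poggio [2022] leaves out, and found the following:

- With weight decay, full-batch GD can have zero as its only convergence point.
- On Gaussian mixtures, this happens exactly up to a sharp signal threshold, and the size of the noise follows an explicit power law.
- Unlike the mini-batch obstruction, the full-batch obstruction depends on the depth.

Thm. 1 is limited to two layers and to $d\ge m^4$. We do not know whether its conclusions persist for $d$ close to $m$, or for deeper networks on Gaussian data.

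## A Analyzing Hierarchical Inputs

*Proof of Proposition 1.* Let $w$ be a first-layer neuron and let $T$ be the set of samples on which its gate is closed. By the chain rule, stationarity gives $w=\sum_i\beta_ix_i$ with $\beta_T=0$. Put $z_i=w\cdot x_i$. Then $\beta=Qz$, $z_T\le0$ and $z_{T^c}\ge0$. Hence

$$0=z_T^\top\beta_T=z_T^\top Q_{TT}z_T+z_T^\top Q_{TT^c}z_{T^c}.$$

Both terms are nonnegative and $Q$ is positive definite, so $z_T=0$. If $T$ contains an index $k$, then $0=\beta_k=\sum_{i\notin T}Q_{ki}z_i$, where every $Q_{ki}$ is negative. This forces $z=0$, and so $w=0$. □

*Proof of Proposition 2.* Suppose $W\ne0$ is a two-layer convergence point. By Eq. 1, $w_j=0$ if and only if $a_j=0$. By Prop. 1, every nonzero neuron satisfies $w_j=a_jg$ with $g=\sum_{i=1}^m\rho_ix_i\neq0$. The vector $z=(g\cdot x_i)_i$ is then nonzero, and $a_jz\ge0$ for all $j$.

All nonzero $a_j$ thus have the same sign. By the symmetry $(y,a)\mapsto(-y,-a)$, we may take it to be positive. Then $z\ge0$, which gives $\sum_i\rho_i=\mathbf 1^\top Qz>0$. On the other hand, $f_W(x_i)\ge0$ and $\psi$ is nonincreasing, so $\rho_i\le y_i\psi(0)/(2\lambda m)$. The labels are balanced, so $\sum_i\rho_i\le0$, a contradiction.

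For depth three, take $y=(1,1,-1,-1)$ and a data matrix $X$ with $XX^\top=K=8\cdot\mathbf 1\mathbf 1^\top+\operatorname{diag}(20,1,1,20)$. These inputs are hierarchical by the criterion in Sec. 3.1. Let

$$D=\frac16\begin{pmatrix}1&2&-2&0\\0&-2&2&1\end{pmatrix},\qquad E=\begin{pmatrix}4&-1\\-1&4\end{pmatrix},\qquad\beta^3=\frac6{724\sqrt{17}},$$

and set $W^1=\beta EDX$, $W^2=\beta E$ and $W^3=\sqrt{17}\,\beta\,(1,-1)$. One computes $DKD^\top=I$. The preactivations of the two hidden layers are

$$\frac\beta6\begin{pmatrix}104&34&14&4\\4&14&34&104\end{pmatrix},\qquad Z=\frac{\beta^2}6\begin{pmatrix}412&122&22&-88\\-88&22&122&412\end{pmatrix}.$$

The outputs are $(412,100,-100,-412)/724$, and all have the correct sign. The vector $\rho=(y_i-f_W(x_i))_i/(4\lambda)$ is a positive multiple of $(1,2,-2,-1)$. Choose $\lambda$ so that $\sqrt{17}\,\beta\rho=(1,2,-2,-1)/6$. Then $D_{ji}=W^3_j\rho_i\mathbb 1[Z_{ji}>0]$, and the stationarity equations become

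$$W^1=(W^2)^\top DX,\qquad W^2=DX(W^1)^\top,\qquad(W^3_j)^2=(DZ^\top)_{jj}.$$

The first holds by definition. The second follows from $DKD^\top=I$. The third follows from $DZ^\top=\beta^2E^2$, whose diagonal entries are $17\beta^2$. □

## B Analyzing Gaussian Mixtures

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n,H,\lambda$ or $W$. We write w.h.p. for "with probability tending to one". Statements about $P_+$ also hold, by symmetry, with the classes exchanged, and we use both versions. Put

$$e_i=x_i/\sqrt d,\qquad K=(e_i\cdot e_k)_{i,k},\qquad\tau=\|\mu\|^2\sqrt{n/d},$$

so that $\tau^2=(2\gamma+o(1))\log n$.

Besides Gaussian concentration for Lipschitz functions, we use two published results.

**Wishart approximation** [Jiang and Li, 2015, Bubeck et al., 2016]. Let $X$ be an $m\times d$ standard Gaussian matrix. Let $\Gamma$ be a symmetric $m\times m$ matrix with independent entries, $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. If $d/m^3\to\infty$, the total variation distance between $XX^\top$ and $dI+\sqrt d\,\Gamma$ tends to zero.

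**Gordon's inequality** [Gordon, 1988], in the form of Thrampoulidis et al. [2015]. Let the matrix $X$ and the vectors $Z,h$ have independent standard Gaussian entries. Let $v,p$ range over compact sets and let $\phi$ be continuous. Then, for every real $s$,

$$\Pr\Big[\min_v\max_p\ p^\top Xv+\phi(v,p)<s\Big]\le2\Pr\Big[\min_v\max_p\ \|v\|\,Z\cdot p+\|p\|\,h\cdot v+\phi(v,p)\le s\Big].$$

### B.1 The Gram Matrix

**Lemma 1.** *The data can be coupled with $\Gamma$ so that, w.h.p.,*

$$\sqrt d\,(K-I)=Y+\Delta,\qquad Y=\frac\tau{\sqrt n}yy^\top+\Gamma,\qquad\|\Delta\|=o(1),\qquad\|Y\|\le C(1+\tau)\sqrt n.$$

*Proof.* Rotate $\mu$ onto the first axis. Then $dK=ss^\top+XX^\top$, where $s\sim\mathcal N(\|\mu\|y,I_m)$ and $X$ is an $m\times(d-1)$ standard Gaussian matrix. Couple so that $XX^\top=(d-1)I+\sqrt{d-1}\,\Gamma$ w.h.p. We also have, w.h.p., $\|\Gamma\|\le3\sqrt m$ and $\|ss^\top-\|\mu\|^2yy^\top\|\le Cm(\|\mu\|+1)$. Finally, $m\|\mu\|/\sqrt d=md^{-1/4}(\tau^2/n)^{1/4}=o(1)$. □

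Fix $\varepsilon=C(1+\tau)\sqrt{n/d}$ with $C\ge1$ large enough that $\|K-I\|\le\varepsilon$. Note that $\varepsilon=O(n^{-3/2}\sqrt{\log n})$.

For $I\subset P_+$ and $v\in\mathbb R^m$, define

$$V_I(v)=\Big(\sum_{k\notin I}\big((Yv)_k\big)_+^2\Big)^{1/2}.$$

This measures how far a neuron with coefficients $v$ is from being inactive outside $I$. If $v\ge0$ is a unit vector supported in $P_+$, then

$$(Yv)_k=y_k\tau_v+(\Gamma v)_k,\qquad\tau_v:=\tau\|v\|_1/\sqrt n\le\tau.$$

For $\nu\in(0,1]$, let $\mathcal K_\nu$ be the compact set of such unit vectors for which $\|v-\beta\mathbf 1_{P_+}\|_1\le\nu\sqrt n$ for some $\beta\in[0,2/\sqrt n]$. The set $\mathcal K_1$ contains all of them.

Let $\omega(\nu)=\nu\sqrt{\log(e/\nu)}$, and let $\Psi(s)^2$ be the second moment of $(\mathcal N(0,1)-s)_+$. The function $\Psi$ is decreasing, and

$$c\,e^{-(s+2)^2/4}\le\Psi(s)\le e^{-s^2/4}\qquad(s\ge0).\tag{3}$$

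The next lemma expresses two opposing demands. Inactivity on the negative class needs a large $\tau_v$, while inactivity on many positive samples needs a small one.

**Lemma 2.** *W.h.p., the following hold for all $\nu\in[n^{-1/2},1]$, all $I\subset P_+$ and all $v\in\mathcal K_\nu$ supported in $I$. Write $u=n-|I|$.*

*(i) $\Psi(\tau_v)\le V_I(v)/\sqrt n+C\omega(\nu)$.*

*(ii) If $u\ge1$, then $\tau_v\le\sqrt{2\log(en/u)}+\big(V_I(v)+C\sqrt n\,\omega(\nu)\big)/\sqrt u$.*

*(iii) For each constant $\tau_1$ there is $\kappa>0$ such that, if $\tau_v\le\tau_1$ and $V_I(v)\le\kappa\sqrt n$, then $\|v\|_1\ge\kappa\sqrt n$.*

*Proof.* It suffices to treat the $O(\log n)$ dyadic values of $\nu$. In the given range, $\sqrt{\log n}\le C\sqrt n\,\omega(\nu)$.

Let $h$ be standard Gaussian on $P_+$. For $v\in\mathcal K_\nu$, the vector $v-\beta\mathbf 1_{P_+}$ has Euclidean norm at most $3$. Truncating the coordinates of $h$ at level $s$ gives

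$$|h\cdot v|\le2|h\cdot\mathbf 1|/\sqrt n+s\nu\sqrt n+3\|(|h|-s)_+\|.$$

Taking $s=2\sqrt{\log(e/\nu)}$ shows that $\mathbb E\sup_v|h\cdot v|\le C\sqrt n\,\omega(\nu)$. The supremum is $1$-Lipschitz in $h$, so

$$\Pr\Big[\sup_{v\in\mathcal K_\nu}|h\cdot v|>C\sqrt n\,\omega(\nu)+t\Big]\le e^{-t^2/2}.\tag{4}$$

(i) Let $Z$ be standard Gaussian in $\mathbb R^n$. The variable $\|(Z-s)_+\|$ is $1$-Lipschitz in $Z$ and has second moment $n\Psi(s)^2$. Its mean is therefore at least $\sqrt n\,\Psi(s)-1$. Both this variable and $\sqrt n\,\Psi(s)$ are $\sqrt n$-Lipschitz in $s$. Concentration on a grid of mesh $n^{-1/2}$ gives, with probability at least $1-1/n$,

$$\|(Z-s)_+\|\ge\sqrt n\,\Psi(s)-C\sqrt{\log n}\qquad\text{for all }s\in[0,\tau].\tag{5}$$

Apply Gordon's inequality to the block $\Gamma_{P_-P_+}$, with $v\in\mathcal K_\nu$, with $p\ge0$ in the unit ball, and with $\phi(v,p)=-\tau_v\mathbf 1^\top p-\sqrt n\,\Psi(\tau_v)$. The maximum over $p$ on the right-hand side is at least

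$$\|(Z-\tau_v)_+\|-|h\cdot v|-\sqrt n\,\Psi(\tau_v).$$

By Eqs. 4–5, this exceeds $-C\sqrt n\,\omega(\nu)$ for all $v$, except with probability $2/n$. The maximum on the left-hand side equals $\|((Yv)_{P_-})_+\|-\sqrt n\,\Psi(\tau_v)$, which is at most $V_I(v)-\sqrt n\,\Psi(\tau_v)$. This proves (i).

(ii) Fix $T=P_+\setminus I$. The variables $h_i=u^{-1/2}\sum_{k\in T}\Gamma_{ki}$, $i\in I$, are independent standard Gaussians, and

$$u\tau_v+\sqrt u\,h\cdot v=\sum_{k\in T}(Yv)_k\le\sqrt u\,V_I(v).$$

Use Eq. 4 with $t=\sqrt{2u\log(en/u)}+2\sqrt{\log n}$. A union bound over $u$, and over the at most $(en/u)^u$ sets $T$ of size $u$, proves (ii).

(iii) If $\|v\|_1<\kappa\sqrt n$, then $v\in\mathcal K_\kappa$, and (i) gives $\Psi(\tau_1)\le\kappa+C\omega(\kappa)$. This is false for small $\kappa$. □

**Lemma 3.** *For each constant $\tau_0$ there is $c_0>0$ such that, if $\tau\le\tau_0$, then w.h.p. every nonempty $U\subset P_+$ satisfies $V_U(\mathbf 1_U)\ge c_0\sqrt{n|U|}$.*

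*Proof.* Fix $U$, and put $u=n-|U|$ and $s=\tau\sqrt{|U|/n}$. The variables $(Y\mathbf 1_U)_k/\sqrt{|U|}$, $k\notin U$, are independent with laws $\mathcal N(y_ks,1)$.

Let $\Phi$ be the standard normal distribution function, and put $q=\Phi(-s)\ge q_0=\Phi(-\tau_0)$. For $\theta\in(0,1)$, the probability that the $k$th variable is at most $\theta$ is bounded by $q+\theta$ if $k\in P_+$, and by $1-q+\theta$ if $k\in P_-$. Both bounds are at least $q_0$.

If $V_U(\mathbf 1_U)^2<\theta^3n|U|$, then fewer than $\theta n$ of the variables exceed $\theta$. Summing over the possible exceptional sets, this has probability at most

$$\big(2e/(\theta q_0)\big)^{\theta n}(1-q+\theta)^n(q+\theta)^u.$$

The number $q$ depends only on $u$, and $\binom nu(q+\theta)^u\le(1+q+\theta)^n$. The sum over all $U$ is thus at most

$$n\Big[\big(2e/(\theta q_0)\big)^\theta(1-q_0^2+3\theta)\Big]^n,$$

which tends to zero for a small constant $\theta$. □

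### B.2 Nearly Stationary Networks

We now work on the events above. Put

$$p_i=\frac{y_if_W(x_i)}{\sqrt d},\qquad\chi(p)=\frac{\sqrt d\,\psi(\sqrt d\,p)}{2\lambda m},\qquad r_i=\chi(p_i),$$

so that $g_j=\sum_{i\in I_j}y_ir_ie_i$ in Eq. 1. The function $\chi$ is strictly decreasing, and $\chi(0)>0$. For $A>0$, let $b(A)>0$ be the unique solution of $b=\chi(Ab)$. It is nonincreasing in $A$. We write $r|_I$ for $r$ with its coordinates outside $I$ set to zero.

**Lemma 4.** *Suppose $r_i=\chi(p_i)$ and $|p_i/A-\alpha r_i|\le\varepsilon'$, where $\alpha\in[0,1]$. Let $b=b(A)$. Then $|\alpha r_i|\le b+\varepsilon'$. If $b>\varepsilon'$, then also $r_i\ge b-\varepsilon'$.*

*Proof.* If $r_i\ge b$, then $p_i\le Ab$, so $0\le\alpha r_i\le b+\varepsilon'$. If $r_i<b$, then $p_i>Ab$, so $b-\varepsilon'<\alpha r_i<b$. In the latter case, $b>\varepsilon'$ implies $r_i\ge\alpha r_i>0$. □

**Lemma 5.** *Suppose $W\ne0$ and $\|\nabla L(W)\|\le2\lambda\delta\|W\|$, with $\delta\le\sqrt{n/d}$. After exchanging the classes if necessary, there exist:*

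- *a number $A>0$ and a probability distribution on the neurons, with expectation $\mathbb E_j$;*
- *numbers $\delta_j\geq0$ with $\mathbb E_j\delta_j^2\le4\delta^2$;*
- *vectors $r^j\in\{0,r|_{I_j}\}$ with $\|r^j\|\le2$,*

*such that the following hold with $b=b(A)$ and $\alpha_i=\Pr_j[r^j_i\ne0]$.*

*(i) All $r_i$ are positive and $b\ge1/(4m)$. For $i\in P_+$,*

$$p_i=A(\alpha_ir_i+O(\varepsilon)),\qquad r_i\ge b-C\varepsilon,\qquad\alpha_ir_i\le b+C\varepsilon.$$

*(ii) If $j$ is in the support of the distribution and $\delta_j\le\sqrt{n/d}$, then*

$$I_j\subset P_+,\qquad r^j=r|_{I_j},\qquad\|r^j\|\ge\tfrac12,\qquad V_{I_j}(r^j)\le C\sqrt d\,\delta_j+1.$$

*Proof.* Discard the zero neurons. Define the mass $M_j=(a_j^2+\|w_j\|^2)/2$, the total mass $M=\sum_jM_j$, and the normalized weights $(\hat a_j,\hat w_j)=(a_j,w_j)/\sqrt{M_j}$. Let

$$\delta_j^2=\|\hat w_j-\hat a_jg_j\|^2+(\hat a_j-g_j\cdot\hat w_j)^2.$$

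By Eq. 1, $\sum_jM_j\delta_j^2\le2\delta^2M$. Moreover, $\hat a_j^2+\|\hat w_j\|^2=2$ and

$$\big|\|\hat w_j\|^2-\hat a_j^2\big|=\big|\hat w_j\cdot(\hat w_j-\hat a_jg_j)-\hat a_j(\hat a_j-g_j\cdot\hat w_j)\big|\le\sqrt2\,\delta_j.$$

If $\delta_j\le1/10$, set $r^j=r|_{I_j}$. In this case $\hat a_j^2=1+O(\delta_j)$ and $0.8\le\|g_j\|\le1.2$. Since $\|K-I\|\le\varepsilon$, we obtain $1/2\le\|r^j\|\le2$ and

$$\hat w_j\cdot e_i=\hat a_jy_ir^j_i+O(\varepsilon+\delta_j).\tag{6}$$

If $\delta_j>1/10$, set $r^j=0$. In both cases, the contribution of neuron $j$ to $p_i$ is

$$y_ia_j\sigma(w_j\cdot e_i)=M_j\big(r^j_i+O(\varepsilon+\delta_j)\big).\tag{7}$$

In the second case this holds because the left-hand side is $O(M_j)$.

Summing Eq. 7 gives $p_i=M(\alpha_i'r_i+O(\varepsilon))$. Here $\alpha_i'\in[0,1]$ is the fraction of the mass carried by neurons with $\delta_j\le1/10$ and $i\in I_j$. The neurons with $\delta_j>1/10$ carry a fraction $o(1)$ of the mass, so

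$$\sum_i|\alpha_i'r_i|=\sum_j\frac{M_j}M\|r^j\|_1\ge\frac13.$$

Since $\varepsilon=o(1/m)$, Lem. 4 gives $b(M)\ge1/(4m)$, and then $r_i\ge1/(5m)$ for every $i$.

By the symmetry $(y,a)\mapsto(-y,-a)$, we may assume that the neurons with $a_j\ge0$ have total mass $A\ge M/2$. Give these neurons the probabilities $M_j/A$. Then $\mathbb E_j\delta_j^2\le4\delta^2$ and $b(A)\ge b(M)$.

Let $i\in P_+$. For a neuron with $a_j<0$, the left-hand side of Eq. 7 is nonpositive while $r^j_i\ge0$. Its contribution is therefore $M_jO(\varepsilon+\delta_j)$. Hence $p_i=A(\alpha_ir_i+O(\varepsilon))$, and Lem. 4 yields (i).

For (ii), Eq. 6 and the bound $r_i\ge1/(5m)$ show that a negative sample in $I_j$ would have a negative preactivation. Thus $I_j\subset P_+$. For $k\notin I_j$ we have $\hat w_j\cdot e_k\le0$, so

$$(g_j\cdot e_k)_+\le|(g_j-\hat w_j/\hat a_j)\cdot e_k|.$$

The right-hand side has Euclidean norm at most $C\delta_j$ as a vector in $k$. For these $k$ we also have $\sqrt d\,g_j\cdot e_k=((Y+\Delta)r^j)_k$, which gives the bound on $V_{I_j}(r^j)$. □

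### B.3 Proof of Theorem 1

**Step 1: the lower bound for large $\tau$.** Let $\gamma<1$ and fix $0<\xi<(1-\gamma)/4$. Suppose that $W$ satisfies the hypothesis of Lem. 5 with

$$d\delta^2=n^{1-\gamma-3\xi}.$$

We show that $\tau$ is then at most a constant $\tau_0$ depending on $\xi$.

Set $R=n^{1-\gamma/2-\xi}$, $\Lambda=n^{\gamma/2+2\xi}$ and $b_0=b-C\varepsilon$. Then $R/\Lambda=d\delta^2\ge1$ and $R\ge n^{1/2+\xi}$. In particular, $\varepsilon n^2=o(R)$. By Lem. 5(i),

$$\mathbb E_j\Big[\frac{\|r^j|_{P_+}\|_1}{b_0}+\Lambda d\delta_j^2\Big]\le n+O(\varepsilon n^2)+4R\le n+5R.$$

Choose a neuron $j$ for which the bracket is at most $n+5R$. It has $d\delta_j^2\le n$, so Lem. 5(ii) applies. Write $I=I_j$ and $u=n-|I|$. Since $r^j\ge b_0$ on $I$, subtracting $n-u$ gives

$$\|r^j/b_0-\mathbf 1_I\|_1+\Lambda d\delta_j^2\le u+5R.\tag{8}$$

Let $v=r^j/\|r^j\|$ and $\nu=\max(u,R)/n\in[n^{-1/2},1]$. By Eq. 8 and Lem. 5(ii),

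$$V_I(v)\le C\sqrt{\nu n/\Lambda}.$$

We claim that $v\in\mathcal K_{\min(1,10\nu)}$. Only the case $\nu<1/10$ needs an argument. There, $\beta=b_0/\|r^j\|\le(0.9n)^{-1/2}$, and Eq. 8 gives $\|v-\beta\mathbf 1_{P_+}\|_1\le\beta(2u+5R)\le10\nu\sqrt n$. Lem. 2(i) now yields

$$\Psi(\tau_v)\le C\big(\sqrt{\nu/\Lambda}+\omega(\nu)\big).\tag{9}$$

If $u\le R$, the right-hand side is at most $Cn^{-\gamma/2-\xi}\sqrt{\log n}$. The left-hand side is at least $\Psi(\tau)=n^{-\gamma/2+o(1)}$, a contradiction.

Hence $u>R$ and $\nu=u/n$. Since $\omega(\nu)\le\sqrt\nu$, Lem. 2(ii) gives

$$\tau_v\le\sqrt{2\log(e/\nu)}+C.\tag{10}$$

Combining Eqs. 3, 9 and 10 with $\Lambda\ge\nu^{-2\xi}$, we obtain

$$c\sqrt\nu\,e^{-C\sqrt{\log(e/\nu)}}\le C\nu^{1/2+\xi}.$$

So $\nu$ is bounded below by a positive constant depending on $\xi$. By Eq. 10, $\tau_v$ is then bounded by a constant $\tau_1$. As $V_I(v)=o(\sqrt n)$, Lem. 2(iii) gives $\tau_v\ge\kappa\tau$. Therefore $\tau\le\tau_0:=\tau_1/\kappa$.

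**Step 2: the lower bound for bounded $\tau$.** Let $\tau\le\tau_0$ for any constant $\tau_0$. In this step, $c$ and $C$ may depend on $\tau_0$, but not on the small constant $\theta>0$. Suppose that $W$ satisfies the hypothesis of Lem. 5 with $\delta=\theta\sqrt{n/d}$. We show that the average neuron is close to a plain sum of samples, and then contradict Lem. 3.

Let $J$ be the set of neurons in the support of the distribution with $d\delta_j^2\le\theta n$. It has probability at least $1-4\theta$. For $j\in J$ we have $V_{I_j}(r^j)\le C\sqrt{\theta n}$. Lem. 2(iii) then gives $\|r^j\|_1\ge c\sqrt n$, and consequently $|I_j|\ge cn$.

Let $\bar r=\mathbb E_j\,r^j|_{P_+}$, so that $\bar r_i=\alpha_ir_i$ on $P_+$ and $\|\bar r\|_1\ge c\sqrt n$. The bound $\bar r_i\le b+C\varepsilon$ gives the first inequality below. The bounds $r_i\ge b-C\varepsilon$, $|I_j|\ge cn$ and $\|r^j\|\le2$ give the second:

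$$c/\sqrt n\le b\le C/\sqrt n.$$

Put $U=\{i\in P_+:\alpha_i\ge\theta\}$. Outside $U$ we have

$$\sum_{i\notin U}\bar r_i^2\le\theta\sum_{i\in P_+}\alpha_ir_i^2\le4\theta.$$

On $U$, we claim that $|\bar r_i-b|\le2\theta b$. The upper bound follows from $\varepsilon=o(b)$. For the lower bound, let $F=\sqrt d\,Ab$. Then

$$0<\psi(F)=2\lambda mb/\sqrt d\le C\sqrt{n/d}\to0.$$

It follows that $\psi((1-\theta)F)/\psi(F)\to\infty$, uniformly in $\lambda$ and $W$. Indeed, for the square loss the numerator is at least $2\theta$. For the logistic loss, $F\to\infty$ and the ratio is at least $e^{\theta F}/2$.

Suppose $i\in U$ had $\bar r_i<(1-2\theta)b$. Then $p_i\le(1-\theta)Ab$, and so

$$\bar r_i\ge\theta r_i\ge\theta b\,\frac{\psi((1-\theta)F)}{\psi(F)}>b,$$

which is impossible. This proves the claim, and therefore

$$\|\bar r-b\mathbf 1_U\|\le C\sqrt\theta.\tag{11}$$

Since $\|\bar r\|\ge\|\bar r\|_1/\sqrt n\ge c$, we also have $b\sqrt{|U|}\ge c$ when $\theta$ is small.

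To bound $V_U(\bar r)$, use the coordinatewise inequality $(Y\bar r)_+\le\mathbb E_j(Y(r^j|_{P_+}))_+$. Split the pairs $(j,k)$ with $k\notin U$ into three groups.

- The pairs with $j\notin J$ contribute a vector of norm at most $8\theta\|Y\|$.
- The pairs with $j\in J$ and $k\notin I_j$ contribute at most $\max_{j\in J}V_{I_j}(r^j)\le C\sqrt{\theta n}$.
- For fixed $k\notin U$, the event $\{j\in J,\ k\in I_j\}$ has probability less than $\theta$. By Cauchy–Schwarz in each coordinate, these pairs contribute at most $2\sqrt\theta\,\|Y\|$.

The function $V_U$ is $\|Y\|$-Lipschitz, and $\|Y\|\le C\sqrt n$. With Eq. 11, we obtain $V_U(b\mathbf 1_U)\le C\sqrt{\theta n}$. Lem. 3 gives $V_U(b\mathbf 1_U)\ge c\sqrt n$, a contradiction for small $\theta$.

Thus $\delta^*\ge\theta\sqrt{n/d}$ when $\tau\le\tau_0$. Together with Step 1, in which $\xi$ is arbitrarily small, this proves both lower bounds in (a).

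**Step 3: a network with two neurons.** For each class, let $z_\pm$ minimize the convex coercive function

$$G_\pm(z)=\frac1m\sum_{i\in P_\pm}\ell(z\cdot x_i)+2\lambda\|z\|.$$

The minimizer is nonzero, because $\psi(0)\|\sum_{i\in P_\pm}x_i\|/m\ge c\sqrt{d/m}>2\lambda$. Define $a_\pm=\pm\|z_\pm\|^{1/2}$ and $w_\pm=z_\pm/\|z_\pm\|^{1/2}$. We analyze the positive neuron. The negative one is symmetric.

Let $r_i=\chi(z_+\cdot e_i)$ on $P_+$ and $r_i=0$ on $P_-$. Optimality means that

$$g:=\sum_ir_ie_i=z_+/\|z_+\|.$$

So $\|r\|=1+O(\varepsilon)$, and $z_+\cdot e_i=\|z_+\|(r_i+O(\varepsilon))$. Lem. 4, with $\alpha=1$ and $A=\|z_+\|$, gives first $b(A)\ge c/\sqrt n$ and then $r_i=b(A)+O(\varepsilon)$ on $P_+$. The neuron is therefore strictly active on $P_+$, and $\|r-\mathbf 1_{P_+}/\sqrt n\|=O(\varepsilon\sqrt n)$.

Since $\|Y\|\varepsilon\sqrt n=o(1)$, Lem. 1 gives

$$\sqrt d\,g\cdot e_k=Z_k-\tau+\zeta_k\quad(k\in P_-),\qquad\|\zeta\|=o(1).\tag{12}$$

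Here the variables $Z_k=(\Gamma\mathbf 1_{P_+})_k/\sqrt n$ are independent standard Gaussians that do not depend on $\lambda$.

**Step 4: the upper bound in (a).** Let $s$ be the vector in the span of the data with $s\cdot e_i=0$ on $P_+$ and $s\cdot e_k=(g\cdot e_k)_+$ on $P_-$. By Eq. 12, Gaussian concentration and $\|K^{-1}\|\le2$, we have w.h.p.

$$\|s\|\le C\big(\sqrt n\,\Psi(\tau)+\sqrt{\log n}\big)/\sqrt d.\tag{13}$$

Replace $w_+$ by $w_+-a_+s$, correct $w_-$ in the same way, and set all other neurons to zero. We may then take the two gate sets to be $P_+$ and $P_-$.

The margins of this network are $z_\pm\cdot x_i$ on $P_\pm$, so the vector $g_j$ of the positive neuron is $g$. Since $g\cdot s=0$, Eq. 1 gives $\nabla_{a_+}L=0$ and $\nabla_{w_+}L=-2\lambda a_+s$. The negative neuron behaves in the same way. Hence $\delta^*$ is at most the right-hand side of Eq. 13. By Eq. 3, this is $n^{(1-\gamma)/2+o(1)}/\sqrt d$, and it is always $O(\sqrt{n/d})$.

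**Step 5: proof of (b).** W.h.p. $\max_kZ_k\le\sqrt{2\log n}$. For $\gamma>1$, Eq. 12 shows that each neuron of Step 3 is strictly inactive on the opposite class. This network classifies every sample correctly, and in a neighborhood of it

$$L=\sum_\pm\Big[G_\pm(|a_\pm|w_\pm)+\lambda\big(|a_\pm|-\|w_\pm\|\big)^2\Big].$$

The Hessian of $G_\pm$ at $z_\pm$ is positive definite. Indeed, the Hessian of the norm vanishes only along $z_\pm$, and in that direction the loss term has positive curvature because $\ell''>0$.

The map $(a,w)\mapsto(|a|w,\ |a|-\|w\|)$ is a local diffeomorphism wherever $a\ne0$ and $w\ne0$. The two-neuron network is therefore a smooth critical point of $L$ with a positive definite Hessian. For small $\eta$, the GD map is a contraction on a ball around it.

If $H>2$, initialize the other neurons with $w_j\cdot x_i<0$ for all $i$. This is a nonempty open condition, since the inputs are linearly independent. For $2\eta\lambda<1$, these neurons stay inactive and are multiplied by $1-2\eta\lambda$ at each step. GD thus converges at a linear rate to the two-neuron network, and $\delta^*=0$. □
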